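\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Finite Termination and Optimal Order of the Vector Proximal Point Method at Weak Sharp Minima on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bento, Ferreira and Pereira conjectured that their proximal point method for cone-convex vector optimization on Hadamard manifolds terminates finitely at weak sharp minima. We settle the question, taking as hypothesis that the limit of the iterates is such a minimum. For continuously differentiable objectives the method terminates, and a tube around the limiting level set splits as a Riemannian product. Without differentiability, for every ordering cone of dimension at least two, no deterministic rule that chooses the parameters from past iterates and values ensures termination. Among such rules whose effective stepsizes grow at most geometrically, the best worst-case R-order of convergence, for objectives with values in the interior of the cone, is exactly the root $\rho>1$ of $\rho^r=\rho+1$. Here $r$ is the least number of tangent hyperplanes of the cone whose intersection meets it only at the origin. A cyclic rule attains this order, and its limit is efficient.\\

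\noindent
{\bf Keywords:} Proximal method; Vector optimization; Weak sharp minima; Finite termination; Order of convergence; Hadamard manifolds.

\noindent
{\bf AMS:} 90C29, 90C25, 65K05, 53C21.
\end{abstract}

\section{Introduction}

A convex function has weak sharp minima if it grows at least linearly with the distance to its solution set \cite{BurkeFerris}. Ferris \cite{Ferris} proved that the proximal point method then stops after finitely many steps. The method was carried over to Hadamard manifolds by Ferreira and Oliveira \cite{FO}, weak sharp minima by Li et al.\ \cite{LMWY}, and the termination theorem by Bento and Cruz Neto \cite{BC}. Termination results for variational inequalities and for nonconvex problems on manifolds can be found in \cite{AAN,YZP}.

Proximal methods for vector optimization were developed by Bonnel et al.\ \cite{BIS}; later papers include \cite{APO,BCLMS,BCM,BCS}. Bento, Ferreira and Pereira \cite{BFP} introduced a version on Hadamard manifolds that allows a general ordering cone and uses a nonlinear scalarization whose direction may change at each step. They proved convergence to a weakly efficient point and conjectured finite termination at weak sharp minima in the vector sense of \cite{Bednarczuk,Studniarski,XuLi}, pointing to \cite{BCS} for a Euclidean result of this kind. For linear scalarizations in Euclidean space, termination under a sharpness condition is obtained in \cite{PAVO}. The scalar theorem does not apply directly to the method of \cite{BFP}: its scalarization inherits sharpness when it is centered at the limiting value of the objective, and that value is not known in advance.

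This paper determines what happens when the limit is a weak sharp minimum. If the objective is continuously differentiable, as in the formulation of \cite{BFP}, the conjecture is true (Theorem~\ref{th:smooth}). The proof is short, because such minima are very special. We show that they force a local splitting of the manifold, and that in negative curvature a nonconstant objective can have one only if it has more components than variables (Theorem~\ref{th:split}).

The principal case is therefore the nonsmooth one, and there the conjecture fails. Our main result, Theorems~\ref{th:upper} and~\ref{th:lower} taken together, says what holds instead. To each ordering cone of dimension at least two we attach an integer $r\ge2$. For objectives with values in the interior of the cone, the best worst-case R-order of convergence is the root $\rho>1$ of
\[
\rho^{r}=\rho+1 .
\]
The optimum is taken over deterministic rules that choose the parameters from past iterates and values, and whose effective stepsizes grow at most geometrically. It is attained on every Hadamard manifold by a cyclic choice of directions, which also makes the limit efficient rather than weakly efficient. One has $r=m$ for $m$ objectives with the Pareto order. For two objectives, and for Lorentz cones of any dimension, $\rho$ is the golden ratio. Finally, adding a strictly positive linear term to the scalarization restores termination (Proposition~\ref{pr:tilt}).

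Section~\ref{ssec1} collects the geometric facts we use. The method, its basic estimate and the integer $r$ are presented in Section~\ref{sec2}. Section~\ref{sec3} contains the theorems and their proofs, and Section~\ref{sec4} comments on their scope.

\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is an $n$-dimensional Hadamard manifold with distance $d$, and $B(p,\varepsilon)$ is an open ball in $M$. We refer to \cite{Bacak,BGS} for the following facts. Each function $\frac12d^2(\cdot,q)$ is strongly convex with modulus one, and $t\mapsto d(\gamma(t),\eta(t))$ is convex for any two geodesics $\gamma,\eta$. If $K\subset M$ is nonempty, closed and convex, then $d(\cdot,K)$ is convex and each $p$ has a unique nearest point $P_K(p)$ in $K$. Given a unit speed ray $\gamma$ and a point $q$, the unit speed segments from $q$ to $\gamma(T)$ converge, as $T\to\infty$, to the unique unit speed ray from $q$ that stays at bounded distance from $\gamma$. This ray is said to be {\it asymptotic} to $\gamma$.

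Two complete totally geodesic submanifolds are {\it parallel} if their Hausdorff distance is finite. The next result is in \cite[\S2]{BGS}.

\begin{proposition}\label{pr:parallel}
Let $W\subset M$ be a complete totally geodesic submanifold and $\hat p\in W$. Let $Y$ be the union of its parallels, and $N:=\{q\in Y: P_W(q)=\hat p\}$. Then $Y$ is closed, convex and isometric to $W\times N$. The parallels correspond to the sets $W\times\{q\}$, and $q\in N$ corresponds to $(\hat p,q)$.
\end{proposition}

In $\mathbb R^m$ we write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the usual inner product, norm and distance, and $\mathbb B$ for the closed unit ball. The {\it ordering cone} $C\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior, and {\it we always assume $m\ge2$}. We write $y\preceq y'$ if $y'-y\in C$. The dual cone is $C^*$, and $Z:=\{z\in C^*:\|z\|=1\}$. A vector $z\in C^*$ lies in $\inte C^*$ if and only if it is orthogonal to no nonzero element of $C$. In that case $\langle z,c\rangle\ge\sigma\|c\|$ on $C$ for some $\sigma>0$. A function $h:\mathbb R^m\to\mathbb R$ is {\it increasing} if $y\preceq y'$ implies $h(y)\le h(y')$.

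\section{The Proximal Point Method and the Ordering Cone}\label{sec2}

A map $F:M\to\mathbb R^m$ is {\it $C$-convex} if $F(\gamma(t))\preceq(1-t)F(\gamma(0))+tF(\gamma(1))$ for every geodesic $\gamma$ and every $t\in[0,1]$. Such a map is continuous, and $h\circ F$ is convex whenever $h$ is convex and increasing. A point $\hat p$ is {\it efficient} if $F(p)\preceq F(\hat p)$ implies $F(p)=F(\hat p)$. The following is the notion used in \cite[Section~4]{BFP}.

\begin{definition}
Let $\hat p\in M$ and $W:=\{p\in M:F(p)=F(\hat p)\}$. The point $\hat p$ is a weak sharp minimum, with modulus $\tau>0$, if
\begin{equation}\label{eq:wsm}
\dist\big(F(p)-F(\hat p),-C\big)\ge\tau\,d(p,W),\qquad p\in M.
\end{equation}
\end{definition}

In this case $W=\{p:F(p)\preceq F(\hat p)\}$, so $\hat p$ is efficient, and $\|F(p)-F(\hat p)\|\ge\tau\, d(p,W)$.

For a unit vector $e\in\inte C$, put $\delta(e):=\min_{z\in Z}\langle z,e\rangle\in(0,1]$ and
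\begin{equation}\label{eq:f}
f_e(y):=\min\{t\in\mathbb R: y\preceq te\}=\max_{z\in Z}\frac{\langle z,y\rangle}{\langle z,e\rangle}.
\end{equation}
This is the support function of the compact convex set $G_e:=\{g\in C^*:\langle g,e\rangle=1\}$. Hence $f_e$ is convex and increasing, and
\begin{equation}\label{eq:subdiff}
\partial f_e(y)=\{g\in G_e:\langle g,f_e(y)e-y\rangle=0\},\qquad 1\le\|g\|\le 1/\delta(e)\quad(g\in G_e).
\end{equation}

Given numbers $\lambda_k>0$, unit {\it directions} $e^k\in\inte C$ and {\it reference points} $a^k\in\mathbb R^m$, set
\[
h_k(y):=f_{e^k}(y-a^k).
\]
The {\it proximal point method} starting at $p^0\in M$ is
\begin{equation}\label{eq:alg}
p^{k+1}:=\argmin_{p\in\Omega_k}\Big\{h_k(F(p))+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad
\Omega_k:=\{p\in M:F(p)\preceq F(p^k)\}.
\end{equation}
It {\it terminates} if $\{p^k\}$ is eventually constant.

\begin{remark}
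The method of \cite{BFP} is the case $a^k=0$. Allowing reference points covers all scalarizations of Pascoletti and Serafini \cite{PS} with interior direction. These include the choice $a^k=F(p^k)$ that underlies multiobjective proximal gradient methods \cite{TFY}.
\end{remark}

We use the hypotheses of the convergence theorem of \cite{BFP}, without differentiability:
\begin{description}
\item[{\bf (H1)}] $F$ is $C$-convex, and $0<\lambda_k\le\Lambda$ for all $k$.
\item[{\bf (H2)}] $\bar\Omega:=\bigcap_{k\ge0}\Omega_k$ is nonempty.
\end{description}
The next lemma is the usual Fej\'er estimate; compare \cite{BFP,BIS}.

\begin{lemma}\label{le:basic}
Assume {\bf (H1)}, and let $h_k$ in \eqref{eq:alg} be any convex increasing functions. Then $\{p^k\}$ is well defined, and every $q\in\bar\Omega$ satisfies
\begin{align}
0\le h_k(F(p^{k+1}))-h_k(F(q))
&\le\frac{\lambda_k}{2}\big[d^2(q,p^k)-d^2(q,p^{k+1})-d^2(p^{k+1},p^k)\big]\label{eq:basic1}\\
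&\le\lambda_k\,d(q,p^{k+1})\,d(p^{k+1},p^k).\label{eq:basic2}
\end{align}
If {\bf (H2)} also holds, then $\{p^k\}$ converges to a point $\bar p$, and $\bar\Omega=\{p:F(p)\preceq F(\bar p)\}$. Moreover, $d_k:=d(p^k,\bar\Omega)$ satisfies
\begin{equation}\label{eq:dk}
d_{k+1}\le d_k,\qquad d(p^{k+1},p^k)\le d_k,\qquad d(p^k,\bar p)\le2d_k .
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi_k$ minimized in \eqref{eq:alg} is continuous and strongly convex with modulus $\lambda_k$, and $\Omega_k$ is nonempty, closed and convex. So there is a unique minimizer, and
\[
\varphi_k(q)\ge\varphi_k(p^{k+1})+\frac{\lambda_k}{2}d^2(q,p^{k+1}),\qquad q\in\Omega_k .
\]
Together with the monotonicity of $h_k$, this gives \eqref{eq:basic1}. The triangle inequality gives \eqref{eq:basic2}.

By \eqref{eq:basic1}, $d(q,p^k)$ is nonincreasing for each $q\in\bar\Omega$. Under {\bf (H2)} the sequence therefore has a cluster point $\bar p$, which lies in $\bar\Omega$ because the sets $\Omega_k$ are closed and nested. Taking $q=\bar p$ shows that $p^k\to\bar p$, and the description of $\bar\Omega$ follows by continuity. Taking $q=P_{\bar\Omega}(p^k)$ yields \eqref{eq:dk}.
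\end{proof}

From now on $\bar p$ and $d_k$ have this meaning. If $\bar p$ is a weak sharp minimum, its level set $W$ equals $\bar\Omega$. By \eqref{eq:dk}, the method then terminates as soon as an iterate belongs to $W$.

\begin{remark}
The conjecture in \cite{BFP} does not say how the weak sharp minimum is related to the iterates. Its mere existence is not enough. Let $M=\mathbb R$, $C=\mathbb R^2_+$ and $F(x)=((x-1)^2+10,(x+1)^2)$, so that $0$ is a weak sharp minimum. For $p^0=2$, $a^k=0$ and $e^k=(1,1)/\sqrt2$, one finds $p^{k+1}-1=\lambda_k(p^k-1)/(\lambda_k+2\sqrt2)$, and the method does not terminate. We therefore impose weak sharpness at $\bar p$.
\end{remark}

We now define the invariant of the cone. A unit vector $b\in C$ is a {\it smooth point} if exactly one $z\in Z$ is orthogonal to it. We call this $z$ a {\it regular normal} and $z^\perp$ a {\it tangent hyperplane} of $C$.

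\begin{definition}
The integer $r=r(C)$ is the least number of regular normals whose sum lies in $\inte C^*$. The number $\rho=\rho(C)$ is the unique root of $\rho^r=\rho+1$ in $(1,\infty)$.
\end{definition}

A closed convex set with nonempty interior is the intersection of its tangent half-spaces \cite[Theorem~18.8]{Rockafellar}. Since $C$ is pointed, its regular normals thus span $\mathbb R^m$, and the sum of $m$ independent ones lies in $\inte C^*$. A single regular normal does not. Hence $2\le r\le m$, and $\rho$ is well defined.

\begin{remark}
For $\mathbb R^m_+$ the regular normals are the coordinate vectors, so $r=m$. For a Lorentz cone any two distinct regular normals have an interior sum, so $r=2$. For the cone of positive semidefinite $s\times s$ matrices they are the rank one projections, so $r=s$. For $r=2,3,4$ we get $\rho\approx1.618,\ 1.325,\ 1.221$.
\end{remark}

\section{Convergence Analysis}\label{sec3}

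\subsection{Differentiable Objectives}

\begin{lemma}\label{le:smooth}
Let $F$ be continuous, and continuously differentiable near a weak sharp minimum $\hat p$ with level set $W$. Let $A:=dF(\hat p)$, and let $R$ be its range. Then:
\begin{itemize}
\item[i)] $R\cap C=\{0\}$;
\item[ii)] if $q^j\to\hat p$ and $q^j\notin W$, every cluster point of $\dfrac{F(q^j)-F(\hat p)}{\|F(q^j)-F(\hat p)\|}$ lies in $R$;
\item[iii)] near $\hat p$, the set $W$ is a $C^1$ submanifold without boundary, and $T_{\hat p}W=\ker A$.
\end{itemize}
\end{lemma}

\begin{proof}
We use normal coordinates centered at $\hat p$. Near the origin, $d$ is comparable to the Euclidean distance.

Suppose that $Av\in-C$. Then $\dist(F(tv)-F(0),-C)=o(t)$ as $t\downarrow0$. By \eqref{eq:wsm} there are points $x_t\in W$ with $x_t=tv+o(t)$. Hence $0=F(x_t)-F(0)=tAv+o(t)$, so $Av=0$. As $R=-R$, this proves $i)$.

For $ii)$, let $x^j\in W$ be a nearest point to $q^j$. Then $x^j\to\hat p$, and continuous differentiability gives
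\[
F(q^j)-F(\hat p)=F(q^j)-F(x^j)=A(q^j-x^j)+o\big(d(q^j,x^j)\big).
\]
The left side has norm at least $\tau d(q^j,x^j)$. After normalization, its distance to $R$ thus tends to zero.

For $iii)$, let $\Pi$ be the orthogonal projection onto $R$. The map $\Pi\circ F$ into $R$ is a submersion at $\hat p$. Its level set $W'$ through $\hat p$ contains $W$ and is locally a $C^1$ submanifold with tangent space $\ker A$. For $q\in W'\setminus W$, the vector $F(q)-F(\hat p)$ is nonzero and orthogonal to $R$. By $ii)$, such points cannot accumulate at $\hat p$.
\end{proof}

\begin{theorem}\label{th:smooth}
Assume {\bf (H1)} and {\bf (H2)}. If $\bar p$ is a weak sharp minimum and $F$ is continuously differentiable near $\bar p$, then the method \eqref{eq:alg} terminates, whatever the directions and reference points.
\end{theorem}

\begin{proof}
Otherwise $F(p^k)-F(\bar p)\in C\setminus\{0\}$ for every $k$. By item $ii)$ of Lemma~\ref{le:smooth}, a cluster point of the normalized vectors is a unit vector in $R\cap C$. This contradicts item $i)$.
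\end{proof}

The next theorem shows how restrictive these hypotheses are.

\begin{theorem}\label{th:split}
Let $F$ be $C$-convex and continuously differentiable on $M$, and let $\hat p$ be a weak sharp minimum with level set $W$. Then $W$ is a complete totally geodesic submanifold of codimension at most $m-1$. For some $\varepsilon>0$, the tube $U:=\{p:d(p,W)<\varepsilon\}$ is a Riemannian product $W\times D$ on which $F$ depends only on the second factor, and every point of $U$ is a weak sharp minimum.

In particular, if $M$ has negative sectional curvature and $F$ is not constant, then $W=\{\hat p\}$ and $m\ge n+1$.
\end{theorem}

\begin{proof}
The set $W$ is closed and convex, and Lemma~\ref{le:smooth} applies at each of its points. So it is a $C^1$ submanifold without boundary, of codimension $\dim R\le m-1$. For $x\in W$, convexity shows that $\exp_x^{-1}$ maps $W$ into $T_xW$, and the image is open because the dimensions agree. Thus $W$ is totally geodesic, and it is complete because it is closed.

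Let $\gamma$ be a unit speed ray in $W$, let $q\in M$, and let $\eta$ be the asymptotic ray from $q$. On the segment from $q$ to $\gamma(T)$, whose length we call $L_T$, the value of $F$ at distance $s$ from $q$ is at most $F(q)+(s/L_T)(F(\hat p)-F(q))$ in the order $\preceq$. Letting $T\to\infty$ gives
\begin{equation}\label{eq:ray}
F(\eta(s))\preceq F(q),\qquad s\ge0 .
\end{equation}
Every ray in a parallel of $W$ is asymptotic to a ray in $W$. Applying \eqref{eq:ray} in both directions shows that $F$ is constant on each parallel.

We claim that each set $K=\{p:F(p)\preceq F(q)\}$ contains a parallel of $W$. By \eqref{eq:ray}, the convex function $d(\cdot,K)$ is bounded on every complete geodesic of $W$. Hence it equals a constant $\alpha$ on $W$. Let $\gamma$ be such a geodesic, and let $\eta:[s,t]\to K$ be the geodesic joining $P_K(\gamma(s))$ to $P_K(\gamma(t))$. Convexity of the distance gives $d(\gamma,\eta)\le\alpha$ on $[s,t]$, so $\eta=P_K\circ\gamma$ there. Therefore $P_K\circ\gamma$ is a complete geodesic. It stays at bounded distance from $\gamma$, so it has the same speed. Thus $P_K$ preserves distances on $W$, and $P_K(W)$ is the required parallel.

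Let $\Sigma:=\exp_{\hat p}((T_{\hat p}W)^\perp)$, which contains the set $N$ of Proposition~\ref{pr:parallel}. By Lemma~\ref{le:smooth}, $\dist(Av,-C)>0$ for every nonzero $v\in T_{\hat p}\Sigma$. Continuous differentiability then provides $\varepsilon_0,\tau'>0$ such that
\begin{equation}\label{eq:slice}
\dist(F(q')-F(q),-C)\ge\tau'd(q,q'),\qquad q,q'\in\Sigma\cap B(\hat p,\varepsilon_0).
\end{equation}
Given $q\in\Sigma$, the claim yields $q'\in N$ with $F(q')\preceq F(q)$. By \eqref{eq:wsm},
\[
\tau d(q',\hat p)=\tau d(q',W)\le\|F(q)-F(\hat p)\| .
\]
If $q$ is close enough to $\hat p$, then \eqref{eq:slice} applies and gives $q=q'$. Hence $D:=\Sigma\cap B(\hat p,\varepsilon)\subset N$ for some $\varepsilon\in(0,\varepsilon_0]$. The set $Y\cap U$ is closed in $U$ and isometric to the $n$-dimensional manifold $W\times D$, so it is also open in $U$. Since $U$ is connected, $U=W\times D$.

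Fix $q\in D$, and put $W_q:=W\times\{q\}$ and $\psi(p):=\dist(F(p)-F(q),-C)$. The function $\psi$ is convex and vanishes on $W_q$. By \eqref{eq:slice}, $\psi\ge\tau'd(\cdot,W_q)$ on $U$. Convexity along the segment from $P_{W_q}(p)$ to $p$ extends this inequality to every $p\in M$. So all points of $W_q$ are weak sharp minima.

Finally, a product of two factors of positive dimension has planes of zero curvature. In negative curvature, either $W=M$, or $W$ is a point and $n\le m-1$.
\end{proof}

\subsection{Nonsmooth Objectives: the Upper Bound}

Fix smooth points $b_0,\dots,b_{r-1}$ whose regular normals $z_0,\dots,z_{r-1}$ have their sum in $\inte C^*$. Extend both lists periodically to all indices $k\ge0$. We consider two cyclic choices of parameters:
\begin{description}
\item[{\bf (S1)}] $a^k=0$ and $e^k-b_k\to0$. For this choice we assume $F(M)\subset\inte C$.
\item[{\bf (S2)}] $e^k=e$ is constant and $a^k=F(p^k)+b_k$.
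\end{description}

\begin{remark}\label{re:S1}
Choice {\bf (S1)} is an instance of the method of \cite{BFP}. For example, $e^k$ can be the normalization of $b_k+e/(k+1)$, where $e\in\inte C$. If $F$ is bounded below, its assumption is met by adding a constant vector to $F$. Choice {\bf (S2)} needs no such assumption.
\end{remark}

\begin{theorem}\label{th:upper}
Assume {\bf (H1)}, {\bf (H2)}, and either {\bf (S1)} or {\bf (S2)}. Then $\bar p$ is efficient. If $\bar p$ is a weak sharp minimum, there is $\theta\in(0,1)$ such that
\[
d(p^k,\bar p)\le\theta^{\rho^k}\qquad\text{for all large }k .
\]
\end{theorem}

\begin{proof}
Say that $z\in Z$ is {\it active for $(k,y)$} if it attains the maximum in \eqref{eq:f} for $f_{e^k}(y-a^k)$. We first show that, for $k$ large and $y$ near $F(\bar p)$, every active vector is close to $z_k$.

Let $k\to\infty$ along a subsequence of a residue class $j$ modulo $r$. Let $y^k\to F(\bar p)$, and let $\zeta^k\to\zeta$ be active for $(k,y^k)$. Under {\bf (S1)},
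\[
h_k(y^k)\ge\frac{\langle z_j,y^k\rangle}{\langle z_j,e^k\rangle}\to\infty,
\qquad\text{so}\qquad
\langle\zeta^k,e^k\rangle=\frac{\langle\zeta^k,y^k\rangle}{h_k(y^k)}\to0 .
\]
Under {\bf (S2)}, $y^k-a^k\to-b_j$, so $\zeta$ attains the maximum for $f_e(-b_j)=0$. In both cases $\langle\zeta,b_j\rangle=0$, which forces $\zeta=z_j$.

Since $Z$ is compact and $z_0+\dots+z_{r-1}\in\inte C^*$, there are a neighborhood $V$ of $F(\bar p)$, an index $k_0$ and $\sigma>0$ with the following property. If $y\in V$, $k\ge k_0$ and each $\zeta^l$ is active for $(l,y)$, then
\begin{equation}\label{eq:window}
\sum_{l=k}^{k+r-1}\langle\zeta^l,c\rangle\ge\sigma\|c\|,\qquad c\in C .
\end{equation}
Take $y\in V\cap F(\bar\Omega)$. Since $0<\langle\zeta^l,e^l\rangle\le1$ and $y\preceq F(p^{k+r})\preceq F(p^{l+1})$ for $l<k+r$, we have
\[
\langle\zeta^l,F(p^{k+r})-y\rangle\le\frac{\langle\zeta^l,F(p^{l+1})-y\rangle}{\langle\zeta^l,e^l\rangle}\le h_l(F(p^{l+1}))-h_l(y).
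\]
Bound the right side by \eqref{eq:basic2}, with $q$ a nearest point to $p^{l+1}$ in $F^{-1}(y)\subset\bar\Omega$. Summing over $l$ and using \eqref{eq:window}, we obtain
\begin{equation}\label{eq:key}
\sigma\|F(p^{k+r})-y\|\le\sum_{l=k}^{k+r-1}\lambda_l\,d\big(p^{l+1},F^{-1}(y)\big)\,d(p^{l+1},p^l).
\end{equation}
The right side tends to zero. Hence $F(\bar p)$ is the only element of $V\cap F(\bar\Omega)$.

Suppose that $F(q)\preceq F(\bar p)$, and let $\gamma:[0,1]\to M$ be the geodesic from $\bar p$ to $q$. It lies in $\bar\Omega$, so $F(\gamma(t))=F(\bar p)$ for small $t>0$. Now $C$-convexity gives $F(\bar p)\preceq F(q)$, and therefore $F(q)=F(\bar p)$. Thus $\bar p$ is efficient.

Suppose now that $\bar p$ is a weak sharp minimum with modulus $\tau$. Taking $y=F(\bar p)$ in \eqref{eq:key} and using \eqref{eq:dk}, we get
\[
d_{k+r}\le Q\,d_{k+1}d_k,\qquad k\ge k_0,\qquad Q:=\frac{r\Lambda}{\sigma\tau}.
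\]
Choose $k_1\ge k_0$ with $Qd_{k_1}<1$, and then $\theta_1\in(0,1)$ with $Qd_k\le\theta_1^{\rho^k}$ for $k_1\le k<k_1+r$. Since $\rho^{k+r}=\rho^{k+1}+\rho^k$, induction extends this bound to all $k\ge k_1$. By \eqref{eq:dk}, any $\theta\in(\theta_1,1)$ has the stated property.
\end{proof}

In the terminology of \cite{OR}, the R-order of convergence is at least $\rho$. Because the limit is efficient, the sharpness hypothesis can be checked in advance whenever all efficient points are weak sharp minima.

\subsection{Nonsmooth Objectives: the Lower Bound}

\begin{definition}
A rule assigns to every history $(p^0,F(p^0),\dots,p^k,F(p^k))$ a number $\lambda_k\in(0,\Lambda]$, a unit direction $e^k\in\inte C$ and a reference point $a^k\in\mathbb R^m$. It is moderate if, for some $\omega_0\in(0,1)$, it always satisfies $\lambda_k\,\delta(e^k)\ge\omega_0^{k+1}$.
\end{definition}

\begin{remark}
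By \eqref{eq:subdiff}, the number $1/(\lambda_k\delta(e^k))$ is a Lipschitz constant of $h_k/\lambda_k$; we call it the effective stepsize. A rule is moderate when this number grows at most geometrically. For constant $\lambda_k$, both {\bf (S2)} and the example in Remark~\ref{re:S1} are moderate. Some restriction is needed to speak of an optimal order, since \eqref{eq:key} gives any order if $\lambda_k$ tends to zero fast enough.
\end{remark}

\begin{theorem}\label{th:lower}
Let $M$ be the Euclidean space of dimension $m$. For every rule there are a Lipschitz $C$-convex map $F:M\to\inte C$ and a starting point such that {\bf (H2)} holds and:
\begin{itemize}
\item[i)] the limit $\bar p$ is the only efficient point, and it is a weak sharp minimum;
\item[ii)] the method \eqref{eq:alg} does not terminate;
\item[iii)] if the rule is moderate, there is $\theta\in(0,1)$ such that $d(p^k,\bar p)\ge\theta^{\rho^k}$ for all $k$.
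\end{itemize}
\end{theorem}

\begin{proof}
As in resisting oracle arguments \cite{NY}, we construct the iterates first and the map afterwards. Each step moves mainly in a direction of $-C$ that is orthogonal to the gradients of the previous $r-1$ scalarizations.

\medskip\noindent{\it Step 1: constants.}
Choose $u\in\inte C$ with $u+\mathbb B\subset C$. Then $\langle g,u\rangle\ge\|g\|$ for $g\in C^*$, and $\|u\|\ge1$. Choose $\ell\in\inte C^*$ with $\langle\ell,c\rangle\ge2\|c\|$ on $C$. We identify $M$ isometrically with $\mathbb R^m$ endowed with the inner product
\[
[x,x']:=\langle x,x'\rangle+\langle\ell,x\rangle\langle\ell,x'\rangle .
\]
Thus $d$ refers to $[\cdot,\cdot]$, while $\|\cdot\|$ and $\dist$ keep their usual meaning. With $\kappa:=1+\|\ell\|^2$,
\begin{equation}\label{eq:acute}
|[x,x']|\le\kappa\|x\|\|x'\|\quad(x,x'\in\mathbb R^m),\qquad [c,c']\ge\|c\|\|c'\|\quad(c,c'\in C).
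\end{equation}
Put $\mu:=4\kappa\Lambda$, $\nu:=3\mu\|u\|$ and
\[
\beta_k:=\frac{\lambda_k\,\delta(e^k)}{8(1+\nu)}\le\frac{1}{96\kappa}.
\]
We shall choose positive numbers $t_k$ such that
\begin{equation}\label{eq:t}
t_0\le\min\Big\{\frac12,\frac1{4\nu}\Big\},\qquad t_{k+1}\le\beta_kt_k,\qquad t_{k+r}\le\beta_kt_kt_{k+1}.
\end{equation}
Since $r\ge2$, these conditions bound each $t_j$ from above by positive quantities with smaller indices. They can therefore be met recursively.

\medskip\noindent{\it Step 2: the iterates.}
Let $p^0:=2u$. Suppose that $p^0,\dots,p^k$ have been defined, together with positive multiples $g^0,\dots,g^{k-1}$ of regular normals. Give the rule the history in which $F(p^j)=p^j$ for $j\le k$. It returns $\lambda_k,e^k,a^k$, and hence $h_k$. Choose $t_k$ according to \eqref{eq:t}.

A sum of fewer than $r$ regular normals is not in $\inte C^*$. So there is a unit vector $c^k\in C$ with
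\begin{equation}\label{eq:blind}
\langle g^j,c^k\rangle=0,\qquad \max\{0,k-r+1\}\le j\le k-1 .
\end{equation}
Define
\[
v^k:=t_kc^k+\mu t_k^2u^k,\qquad p^{k+1}:=p^k-v^k,
\]
where $u^k\in2u+\mathbb B$ is chosen so that $h_k$ is differentiable at $p^{k+1}$. This is possible because a convex function is differentiable almost everywhere. Let $g^k$ be the gradient of $h_k$ at $p^{k+1}$ with respect to $\langle\cdot,\cdot\rangle$.

By \eqref{eq:subdiff}, $g^k$ is the only element of $G_{e^k}$ orthogonal to $h_k(p^{k+1})e^k-p^{k+1}+a^k\in C$. This vector is nonzero, because $G_{e^k}$ has dimension $m-1\ge1$. So $g^k$ is a positive multiple of a regular normal, and the construction continues.

We have $u\preceq u^k$ and $\|\mu t_k^2u^k\|\le\nu t_k^2\le t_k/4$. Consequently $v^k\in C$ and $\frac34t_k\le\|v^k\|\le\frac54t_k$. The sequence $\{p^k\}$ converges to a point $\bar p$, and $x^k:=p^k-\bar p=\sum_{l\ge k}v^l$ satisfies
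\begin{equation}\label{eq:x}
\mu t_k^2u\preceq v^k\preceq x^k,\qquad\|x^k\|\le2t_k .
\end{equation}
In particular $\bar p\in2u+\mathbb B\subset\inte C$. Also, \eqref{eq:acute} gives $[x^k,x^k]\ge[v^k,v^k]\ge\|v^k\|^2$, so
\begin{equation}\label{eq:far}
d(p^k,\bar p)\ge t_k/2>0 .
\end{equation}

\medskip\noindent{\it Step 3: the map.}
Let $S$ be the closed convex hull of $\{p^k\}$, so that $\bar p\in S\subset\bar p+C$. Define
\[
F(x):=x+2\dist(x,S)\,u .
\]
This map is Lipschitz and $C$-convex. It satisfies $F(p^k)=p^k$, in agreement with the histories given to the rule, and $F(\bar p)=\bar p$.

For $x\in\mathbb R^m$, take $x'\in S$ with $s:=\|x-x'\|=\dist(x,S)$. All three terms on the right of
\[
F(x)-F(\bar p)=(x'-\bar p)+(x-x'+su)+su
\]
belong to $C$. Hence $F(\bar p)\preceq F(x)$, so $F$ takes values in $\inte C$. Moreover,
\[
\|\ell\|\dist(F(x)-F(\bar p),-C)\ge\langle\ell,F(x)-F(\bar p)\rangle\ge2\|x'-\bar p\|+2s\ge2\|x-\bar p\| .
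\]
Thus $\bar p$ is a weak sharp minimum and the only efficient point.

\medskip\noindent{\it Step 4: the method generates $\{p^k\}$.}
Fix $k$ and consider the linear function
\[
L(x):=\langle g^k,x\rangle-\lambda_k[v^k,x].
\]
We claim that $p^{k+1}$ minimizes $L$ on $S$. It suffices to show that $L(x^j)\ge L(x^{k+1})$ for every $j$.

By \eqref{eq:blind}, $g^k$ is orthogonal to $c^{k+1},\dots,c^{k+r-1}$. Using \eqref{eq:subdiff} and \eqref{eq:t}, we get
\[
\langle g^k,x^{k+1}\rangle\le\|g^k\|\Big(\sum_{l\ge k+r}t_l+\nu\sum_{l\ge k+1}t_l^2\Big)
\le\frac{2(t_{k+r}+\nu t_{k+1}^2)}{\delta(e^k)}\le\frac14\lambda_kt_kt_{k+1}.
\]
By \eqref{eq:acute}, $[v^k,x^{k+1}]\ge[v^k,v^{k+1}]\ge\frac12t_kt_{k+1}$. Therefore
\[
L(x^{k+1})\le-\tfrac14\lambda_kt_kt_{k+1}.
\]
For the other indices, \eqref{eq:acute}, \eqref{eq:x} and $\langle g^k,u\rangle\ge1$ give
\begin{align*}
L(x^j)&\ge-4\kappa\lambda_kt_kt_{k+2}\ge-\tfrac14\lambda_kt_kt_{k+1},&& j\ge k+2,\\
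L(x^j)&\ge\mu t_j^2-4\kappa\Lambda t_kt_j=\mu t_j(t_j-t_k)\ge0,&& j\le k .
\end{align*}
This proves the claim.

The norm of $L$ with respect to $\|\cdot\|$ is at most $\|g^k\|+2\kapp a\Lambda t_0\le2\|g^k\|$. Hence
\[
L(x-p^{k+1})\ge-2\|g^k\|\dist(x,S),\qquad x\in\mathbb R^m .
\]
Let $\varphi_k$ be the function minimized in \eqref{eq:alg}. The gradient inequalities for $h_k$ and for the quadratic term show that, for all $x$,
\begin{align*}
\varphi_k(x)-\varphi_k(p^{k+1})&\ge\langle g^k,F(x)-p^{k+1}\rangle-\lambda_k[v^k,x-p^{k+1}]\\
&=L(x-p^{k+1})+2\dist(x,S)\langle g^k,u\rangle\ge0 .
\end{align*}
Since $v^k\in C$, we also have $p^{k+1}\in\Omega_k$. So $p^{k+1}$ is the unique solution of \eqref{eq:alg}. As $\bar p\in\bar\Omega$, assumption {\bf (H2)} holds. Items $i)$ and $ii)$ follow from Step~3 and \eqref{eq:far}.

\medskip\noindent{\it Step 5: moderate rules.}
For a moderate rule there is $\omega\in(0,1/2]$, independent of the history, with $\beta_k\ge\omega^{k+1}$. We can then fix $t_k:=\omega^{-k-r}\theta^{\rho^k}$ in advance. Indeed,
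\[
\frac{t_{k+r}}{t_kt_{k+1}}=\omega^{k+1},\qquad\frac{t_{k+1}}{t_k}=\omega^{-1}\theta^{(\rho-1)\rho^k}.
\]
Since $\inf_k\rho^k/(k+2)>0$, all the conditions in \eqref{eq:t} hold when $\theta>0$ is small enough. Item $iii)$ now follows from \eqref{eq:far}.
\end{proof}

\subsection{Restoring Termination}

The obstruction comes from the scalarization: wherever $f_e$ is differentiable, its gradient lies on the boundary of $C^*$. A linear term removes it, as in the augmented Tchebycheff scalarization of \cite{SC}. The next statement combines the use of strictly positive functionals in \cite{BIS} with the scalar termination argument of \cite{Ferris,BC}; compare also \cite{PAVO}.

\begin{proposition}\label{pr:tilt}
Let $\ell\in\inte C^*$ satisfy $\langle\ell,c\rangle\ge\sigma\|c\|$ on $C$, with $\sigma>0$, and replace $h_k$ by $h_k+\langle\ell,\cdot\rangle$ in \eqref{eq:alg}. Under {\bf (H1)} and {\bf (H2)}, the limit $\bar p$ is efficient. If it is a weak sharp minimum with modulus $\tau$, then $p^k=\bar p$ for all $k\ge\Lambda d_0/(\sigma\tau)$.
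\end{proposition}

\begin{proof}
For $q\in\bar\Omega$, the difference estimated in Lemma~\ref{le:basic} is now at least $\sigma\|F(p^{k+1})-F(q)\|$. Passing to the limit in \eqref{eq:basic2} gives $F(q)=F(\bar p)$, so $\bar p$ is efficient.

In the weak sharp case the same difference is at least $\sigma\tau d_{k+1}$. Put $s:=\sigma\tau/\Lambda$ and suppose that $d_{k+1}>0$. Inequality \eqref{eq:basic2} with $q=P_{\bar\Omega}(p^{k+1})$ gives $d(p^{k+1},p^k)\ge s$. Inequality \eqref{eq:basic1} with $q=P_{\bar\Omega}(p^k)$ then gives $2sd_{k+1}\le d_k^2-d_{k+1}^2-s^2$, that is, $d_{k+1}\le d_k-s$. The conclusion follows from \eqref{eq:dk}.
\end{proof}

\section{Final Remarks}\label{sec4}

Theorems~\ref{th:upper} and~\ref{th:lower} identify $\rho(C)$ as the optimal worst-case order of moderate rules. This holds for the method of \cite{BFP} on objectives with values in $\inte C$, and for the method with reference points on all $C$-convex objectives. Since the lower bound is Euclidean, any termination theorem for \eqref{eq:alg} under a rule needs more than convexity and weak sharpness, even in flat space. The same iterates arise from minimizing the identity map over the compact convex set $S$, so Theorem~\ref{th:smooth} does not extend to constrained problems either.

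Two questions are left open. The map in Theorem~\ref{th:lower} depends on the rule, so the theorem does not cover randomized rules. We have also assumed that every subproblem is solved exactly, and we have not determined which error criteria preserve the order $\rho(C)$.

\end{document}
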